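# Consistency of label switching for community detection under degree-corrected stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theory for community detection criteria describes their global maximizers, but the criteria are usually optimized by changing one label at a time. We develop a consistency theory for this search, in its Gibbs sampling form at a fixed temperature. For a large class of smooth criteria, under a fixed degree-corrected block model with diverging average degree, we show that the search reaches any neighborhood of the stable points of a population free energy in $O(n^2)$ steps, from every initial labeling. We then construct a criterion whose stable points are all close to the true partition under any identifiable model, provided the temperature and a bandwidth are small enough. Followed by a simple refinement, label switching for this criterion is weakly consistent from every start. The connectivity matrix may be singular or disassortative, the degree parameters need only a finite mean, and a vanishing fraction of the edges may be altered adversarially. The number of communities is not required, only a lower bound on their proportions. For unaltered networks with degree parameters bounded away from zero and infinity, the method is strongly consistent when the average degree grows faster than $\log n$. The same search can be trapped for an exponential time when it is applied to modularity or to the profile likelihood.

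## 1. Introduction

Many methods for finding communities in a network assign a score to every partition of the nodes and look for a partition with a high score. The best known scores are modularity [20] and the profile likelihoods of the stochastic block model [13] and its degree-corrected version [16]. Bickel and Chen [5] gave conditions for the maximizer of such a criterion to be consistent. Zhao, Levina and Zhu [24] extended the theory to the degree-corrected model; see also [6]. They found that modularity needs constraints on the parameters, and that the degree-corrected likelihood does not.

These results concern a maximum over exponentially many partitions. What is computed in [5, 16, 24] is the outcome of a search that switches one label at a time, and much less is known about that estimator. Jerrum and Sorkin [14] and Cohen-Addad et al. [10] proved that local search succeeds for two balanced communities with polynomially large degrees. Zhuo and Gao [25] analyzed a Metropolis algorithm started near the truth. The closest positive result is due to Liu et al. [19]. For the sparse symmetric model with two communities, they showed that Gibbs sampling from any start attains positive correlation with the truth in about $n^5$ steps, once the signal exceeds the detection threshold by a large constant factor. Rajaraman and Wu [21] sharpened this approach for a rank one Gaussian model. In the other direction, Bhamidi et al. [4] proved that a chain driven by modularity can need exponential time to approach the true partition. Spectral, convex and other polynomial time methods are consistent in many settings [1, 9, 11, 15, 17, 18], but they do not explain when local search works.

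This leaves two questions. How can one check whether label switching is consistent for a given criterion? And is there a criterion for which it is consistent with no constraints on the connectivity matrix, as the global maximizer of the likelihood is?

We answer both for models with fixed parameters and diverging degrees. A general theorem reduces the behavior of the search, from an arbitrary start, to first and second order conditions on the population version of the criterion. We then introduce a *separation criterion*, which meets these conditions under every identifiable degree-corrected model. To our knowledge, this is the first guarantee for label switching from an arbitrary start that covers all such models. Unlike [19, 21], we do not treat signals near the detection threshold.

The main difficulty comes from saddle points. Near a saddle point the search is pushed away only by fluctuations of order $n^{-1/2}$. The error in replacing the network by its expectation is far larger than this, so a law of large numbers cannot show that the search ever leaves. We use instead a commutator inequality for the Dirichlet form of the chain, for which an error of order $o(1)$ in the cut norm is enough.

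Section 2 defines the models, the criteria and the search. Section 3 states the results for specific criteria, and Section 4 gives the general theorem. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Network models, criteria and label switching

Let $A$ be the symmetric binary adjacency matrix of a network on $n$ nodes, with self-loops allowed. Write $d_i=\sum_jA_{ij}$, $L=\sum_id_i$ and $\bar d=L/n$. We use the model of [24], without the requirement that the degree parameters take finitely many values.

1. The pairs $(c_i,\theta_i)$ are independent, with a fixed law $\Pi$ on $\{1,\dots,K\}\times(0,\infty)$, and $E\theta=1$. The two coordinates may be dependent. Put $\pi_a=\Pi(c=a)>0$ and $\tilde\pi_a=E[\theta I(c=a)]$.
2. $P$ is a fixed symmetric nonnegative $K\times K$ matrix with no zero row, scaled so that $\sum_{ab}\tilde\pi_a\tilde\pi_bP_{ab}=1$. Put $s_a=\sum_bP_{ab}\tilde\pi_b$.
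3. Given the pairs, the $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $\min\{1,\bar A_{ij}\}$, where $\bar A_{ij}=\rho_n\theta_i\theta_jP_{c_ic_j}$. Throughout, $\rho_n\to0$ and $\lambda_n=n\rho_n\to\infty$.

The model is *identifiable* if no two rows of $P$ are proportional. Two communities with proportional rows can be merged by rescaling $\theta$, without changing the law of the network. A *perturbation* of $A$ is a symmetric binary matrix that differs from $A$ in $o(n\lambda_n)$ entries. It may be chosen with knowledge of $A$, $c$ and $\theta$.

A labeling is a vector $e\in\{1,\dots,J\}^n$, where $J\ge K$. Let $z_i\in\mathbb R^J$ be the indicator vector of $e_i$. Let $O(e)=\sum_{ij}A_{ij}z_iz_j^T$, with row sums $O_k$, and let $f(e)=n^{-1}\sum_iz_i$. The error of $e$ is
$$\operatorname{err}(e)=\min_{k_1,\dots,k_K\text{ distinct}}\frac1n\#\{i:e_i\ne k_{c_i}\}.$$
An estimator is *weakly consistent* if its error tends to zero in probability. It is *strongly consistent* if its error equals zero with probability tending to one.

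Up to normalization, Newman–Girvan modularity and the degree-corrected likelihood are
$$Q_{\rm NGM}=\sum_k\Big(\frac{O_{kk}}L-\frac{O_k^2}{L^2}\Big),\qquad Q_{\rm DCBM}=\sum_{kl}\frac{O_{kl}}L\log\frac{O_{kl}L}{O_kO_l}.$$
The new criterion uses the *profile* of each node,
$$y_i(e)=\frac{\sum_jA_{ij}z_j}{\max\{d_i,\bar d^{1/2}\}}.$$
Except at nodes of very low degree, this is the distribution of labels among the neighbors of $i$. Let $\varphi(s)=1-(1-s)_+^4$. For a bandwidth $h>0$, the separation criterion is
$$Q_{\rm SEP}(e)=\frac1{n^2}\sum_{ij}I(e_i\ne e_j)\Big\{\varphi\Big(\frac{|y_i(e)-y_j(e)|^2}{h^2}\Big)-\frac14\Big\},\tag{2.1}$$
where $|\cdot|$ is the Euclidean norm. Separating two nodes earns $3/4$ if their profiles are at least $h$ apart, and costs $1/4$ if their profiles agree. Neighbor label counts are also the basis of pseudo-likelihood [2]. The form of (2.1) is that of correlation clustering [3], except that the dissimilarities depend on the labeling being scored.

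*Label switching* for a criterion $Q$ at inverse temperature $\beta>0$ is the following Markov chain $e^{(t)}$. At each step a node $i$ is chosen uniformly and receives label $k$ with probability proportional to $\exp\{\beta nQ(e^{i\to k})\}$. Here $e^{i\to k}$ is the current labeling with $e_i$ replaced by $k$. The initial labeling may depend on the network.

The chain fluctuates, so we finish with a *refinement* that depends on a number $\kappa>0$. One round computes the coordinatewise median profile of each group with at least $\kappa n/2$ nodes. It then moves all nodes simultaneously to the group whose median is nearest to their profile. If there is no such group, the round does nothing. The refinement consists of $\lceil\log_2n\rceil+1$ rounds. Steps of this kind are standard; compare [11].

## 3. Consistency of label switching

Our main result is the following.

**Theorem 3.1.** *Suppose the model is identifiable and $\min_a\pi_a\ge\kappa$. Fix $J>\kappa^{-2}$ and $\beta\ge200J/\kappa^3$. There is $h_0>0$, depending only on $\Pi,P,\kappa,J,\beta$, such that the following holds for each fixed $h\in(0,h_0]$. Run label switching for $Q_{\rm SEP}$ from any initial labeling for $t_n$ steps, where $t_n/n^2\to\infty$. Let $\hat c$ be the refinement of $e^{(t_n)}$.*

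*(a) $\operatorname{err}(e^{(t_n)})\le48J/(\beta\kappa^2)+o_P(1)$.*

*(b) The estimator $\hat c$ is weakly consistent, and it has exactly $K$ groups with probability tending to one.*

*(c) If $\theta$ is bounded away from zero and infinity and $\lambda_n/\log n\to\infty$, then $\hat c$ is strongly consistent.*

*Parts (a) and (b) also hold when $A$ is replaced by any perturbation.*

The conditions on $\lambda_n$ are those required in [24] for the global maximizer of the likelihood. The matrix $P$ need not be assortative or of full rank. For example, it may be proportional to
$$\begin{pmatrix}1&3&2\\3&1&2\\2&2&2\end{pmatrix},$$
in which the first two communities are disassortative and the third is their average. Since $\lambda_n$ may diverge arbitrarily slowly, part (b) also shows that at a constant expected degree $\lambda$, the limit superior of the expected error tends to zero as $\lambda\to\infty$.

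The surplus labels are what removes the traps. If two communities have nearly equal profiles, there is an unused direction in $\mathbb R^J$ along which their profiles move apart and no other pair moves closer. Once the profiles are distinct, the smaller of two merged communities gains by moving to a vacant label. The cost $1/4$ then keeps each community from spreading over several labels.

For weak consistency with bounded degree parameters, the tuning constants can be chosen from the data.

**Corollary 3.1.** *Suppose the model is identifiable and $\theta$ is bounded away from zero and infinity. For all integers $1\le j,j'\le\log\bar d$, compute $\hat c$ from any start with*
$$\kappa=1/j,\quad J=j^2+1,\quad\beta=200Jj^3,\quad h=1/j',\quad t_n=\lceil n^2\log n\rceil.$$
*Among these labelings, choose one that maximizes $Q_{\rm SEP}$ with bandwidth $\bar d^{-1/4}$. The chosen labeling is weakly consistent.*

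The classical criteria behave differently. Put $\mathcal E_{ab}=\tilde\pi_a\tilde\pi_b(P_{ab}-s_as_b)$; the rows of $\mathcal E$ sum to zero. The condition of [24] for consistency of the modularity maximizer is
$$\mathcal E_{aa}>0,\qquad\mathcal E_{ab}<0\quad\text{for all }a\ne b.\tag{3.1}$$

**Theorem 3.2.** *Assume (3.1), and run label switching for $Q_{\rm NGM}$.*

*(a) Let $K=J=2$ and $\eta>0$. For every sufficiently large fixed $\beta$, any start and $t_n/n^2\to\infty$, we have $\operatorname{err}(e^{(t_n)})\le\eta$ with probability tending to one. This also holds for any perturbation of $A$.*

*(b) Let $J\ge K\ge3$, and start from the true partition with two communities merged. For every sufficiently large fixed $\beta$, with probability tending to one, the error stays bounded away from zero for $e^n$ steps.*

**Theorem 3.3.** *Let $\theta$ be bounded, let $J\ge K\ge2$ and fix $\beta>0$. Run label switching for $Q_{\rm DCBM}$ from a uniformly random labeling. There is $c_0>0$ such that, with probability tending to one, the error stays bounded away from zero for $e^{c_0n}$ steps.*

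The two negative statements follow from standard bottleneck arguments and are included for comparison. Theorem 3.2(b) is a degree-corrected form of the obstruction found in [4]. Theorem 3.3 does not cover posterior sampling, which corresponds to $\beta$ of order $\lambda_n$.

## 4. A general theorem on label switching under degree-corrected stochastic block models

Put $x_i=\max\{d_i,\bar d^{1/2}\}/\bar d$. We consider criteria of the form
$$Q(e)=F\Big(\frac1{n^2}\sum_{ij}\big\{g_{e_ie_j}(y_i,y_j)+x_i\,\tilde g_{e_ie_j}(y_i,y_j)\big\}\Big).\tag{4.1}$$
Here $g_{kl}$ and $\tilde g_{kl}$ are vector valued, and they and $F$ are fixed $C^3$ functions on Euclidean spaces. The class contains $Q_{\rm SEP}$. Since $O/L=n^{-1}\sum_ix_iz_iy_i^T$, it also contains every $C^3$ function of $(O/L,f)$, and in particular both modularities studied in [24].

We summarize a labeling by $m(e)=(U_a,W_a)_{a\le K}$, where
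$$U_a=\frac1n\sum_{i:c_i=a}z_i,\qquad W_a=\frac1n\sum_{i:c_i=a}\theta_iz_i.$$
The population profile of community $a$ is
$$Y_a(m)=\sum_bp_{ab}W_b,\qquad p_{ab}=P_{ab}/s_a,$$
and the population version of $Q$ is
$$G(m)=F\Big(\sum_{abkl}\big\{U_{ak}U_{bl}\,g_{kl}(Y_a,Y_b)+s_aW_{ak}U_{bl}\,\tilde g_{kl}(Y_a,Y_b)\big\}\Big).$$
For a bounded function $\delta(c,\theta)$ with values in $\mathbb R^J$, put
$$m[\delta]=\big(E[\delta I(c=a)],\;E[\theta\delta I(c=a)]\big)_{a\le K}.$$
Let $V^m(a,\theta)$ be the probability vector with
$$V^m_k(a,\theta)\propto\exp\Big\{\beta\Big(\frac{\partial G}{\partial U_{ak}}(m)+\theta\frac{\partial G}{\partial W_{ak}}(m)\Big)\Big\}.$$
We call $m$ *stable* if it satisfies the following two conditions.

**(S1)** $m=m[V^m]$.

**(S2)** For every continuous $\delta$ with compact support in $\{1,\dots,K\}\times[0,\infty)$ and $\sum_k\delta_k\equiv0$,
$$\beta\,D^2G(m)\big(m[\delta],m[\delta]\big)\le E\sum_k\frac{\delta_k^2}{V^m_k}.$$

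These are the first and second order necessary conditions for a local maximum of the free energy $\beta G(m[V])-E\sum_kV_k\log V_k$. Let $G_\beta$ be the infimum of $G$ over the stable points.

The theorem needs no randomness in the network. For a matrix $B$, let $\|B\|_{\infty\to1}=\max_{u,v\in[-1,1]^n}u^TBv$, which is equivalent to the cut norm. Call a deterministic sequence of triples $(A,c,\theta)$ *regular* if the empirical law of $(c_i,\theta_i)$ converges weakly to $\Pi$, $n^{-1}\sum_i\theta_i\to1$, and
$$\|A-\bar A\|_{\infty\to1}=o(n\lambda_n).\tag{4.2}$$

**Theorem 4.1.** *Fix $J$, $\beta$ and a criterion of the form (4.1), and consider a regular sequence with $\lambda_n\to\infty$.*

*(a) Let $\mathcal O$ be an open set containing all stable points. There is $C$ such that, for all large $n$ and every initial labeling, $m(e^{(t)})$ enters $\mathcal O$ within $Cn^2$ steps with probability at least $1-e^{-n}$.*

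*(b) There is $C$ such that, for all large $n$, every initial labeling and every $t\ge Cn^2$,*
$$\mathbb P\Big\{G(m(e^{(t)}))\ge G_\beta-\frac{2+\log J}\beta\Big\}\ge1-2e^{-n}.$$

The key condition of [24] asks that the population criterion be maximized only at the true partition. Theorem 4.1 gives its counterpart for the search: it is enough that, in addition, all stable points have nearly maximal value at a low temperature. Critical points need not be isolated or nondegenerate, and nodes of high degree need not be removed.

## 5. Summary and discussion

The behavior of label switching at a fixed temperature can be checked at the population level, just as consistency of a global maximizer can. The two checks rank criteria differently. Modularity and the likelihood have consistent maximizers in cases where this search fails. The separation criterion can be searched successfully under every identifiable model.

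The results are asymptotic, with $K$, $P$ and $\Pi$ fixed. The bandwidth $h_0$ and the constants in Theorem 4.1 come from compactness arguments, and the degrees needed for them to take effect may be very large. We have not evaluated the method numerically and make no claim about its performance at practical sizes. The theory does not cover zero temperature searches such as tabu search. It would also be of interest to allow $K$ to grow, and to decide whether $O(n\log n)$ steps suffice on unperturbed networks.

## Appendix

We write $C$ for constants that do not depend on $n$. In a regular sequence the $\theta_i$ are uniformly integrable. Hence $\max_i\theta_i=o(n)$ and $\sum_i\theta_i^2=o(n^2)$.

The first lemma is the familiar concentration of sparse graphs in the cut norm; see [12].

**Lemma A.1.** *For almost every sequence $(c_i,\theta_i)$, with conditional probability tending to one, $\|A-E[A\mid c,\theta]\|_{\infty\to1}\le Cn\lambda_n^{1/2}$. Moreover, (4.2) holds in probability for $A$ and for its perturbations.*

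*Proof.* For fixed sign vectors $u,v$, the variable $u^T(A-E[A\mid c,\theta])v$ is a sum of independent centered terms bounded by 2. Its variance is at most $Cn\lambda_n$. Bernstein's inequality and a union bound over the $4^n$ pairs $(u,v)$ give the first claim. Since $\rho_n\to0$, uniform integrability gives $\sum_{ij}(\bar A_{ij}-1)_+=o(n\lambda_n)$. A perturbation changes the norm by at most the number of altered entries. ∎

The other two requirements of regularity hold almost surely. Conditionally on $(c,\theta)$, choose $\eta_n\to0$ such that the norm in (4.2) is at most $\eta_nn\lambda_n$ with probability tending to one. By selecting for each $n$ the worst network that satisfies this bound, we may transfer any limit statement about regular sequences to the random model.

We next extend $Q$ to matrices $Z$ whose rows $z_i$ are probability vectors. Let $R_{ij}=A_{ij}/(\bar dx_i)$ and $y_i=(RZ)_i$. In (4.1), replace $g_{e_ie_j}$ by $\sum_{kl}z_{ik}z_{jl}g_{kl}$, and do the same for $\tilde g$. The map $m$ extends linearly to all $n\times J$ matrices. Write $\partial_i$ for the derivative in $z_i$.

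**Lemma A.2.** *Consider a regular sequence.*

*(a) For $r=0,1,2$, uniformly over $Z$ and over $n\times J$ matrices $X$ with entries in $[-1,1]$,*
$$\frac{d^r}{dt^r}\Big|_{t=0}\big\{Q(Z+tX)-G(m(Z+tX))\big\}\to0.$$

*(b) For each $M>0$ there are a set $\mathcal I$ of at least $(1-6/M)n$ nodes and symmetric nonnegative numbers $B_{ij}$ with*
$$\max_{i\in\mathcal I}\sum_jB_{ij}\le8M,\qquad\max_{i,j\in\mathcal I}B_{ij}\to0.$$
*Uniformly over $Z$ and $i,j\in\mathcal I$, including $i=j$, they satisfy*
$$n|\partial_iQ|\le CM,\qquad n|\partial_i\partial_jQ|\le CB_{ij},\qquad n|\partial_i^2\partial_jQ|\le o(1)B_{ij}.$$

*Proof.* (a) By (4.2), $\bar d/\lambda_n\to1$ and $n^{-1}\sum_i|x_i-\theta_is_{c_i}|\to0$. We also have
$$x_i(RX)_i=(AX)_i/\bar d,\qquad(\bar AX)_i/\lambda_n=\theta_is_{c_i}Y_{c_i}(m(X)).$$
Hence $n^{-1}\sum_ix_i|(RX)_i-Y_{c_i}(m(X))|\to0$, uniformly in $X$. The differences in this sum are bounded, and the limiting fraction of nodes with $x_i\le\eta$ tends to zero with $\eta$. Therefore
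$$\sup_X\frac1n\sum_i(1+x_i)\,|(RX)_i-Y_{c_i}(m(X))|\to0.\tag{A.1}$$
Consider the argument of $F$ and its first two derivatives in $t$. In these, replace $(RZ)_i$, $(RX)_i$ and $x_i$ by $Y_{c_i}(m(Z))$, $Y_{c_i}(m(X))$ and $\theta_is_{c_i}$. By (A.1) and Lipschitz continuity on bounded sets, the error is $o(1)$. By linearity in $z_i$ and $z_j$, the result is the corresponding expression for $G$. The chain rule gives (a).

(b) Put $v_i=1+x_i$ and $r_n=\bar d^{-1/2}$. The entries of $R$ are at most $r_n$, its row sums are at most 1, and $\sum_iv_i\le3n$ for large $n$. Define
$$N_i=\frac1n\Big(v_i+\sum_wv_wR_{wi}\Big),\qquad N_{ij}=\frac1n\Big(v_iR_{ij}+v_jR_{ji}+\sum_wv_wR_{wi}R_{wj}\Big),$$
$$N_{iij}=\frac1n\Big(2v_iR_{ii}R_{ij}+v_jR_{ji}^2+\sum_wv_wR_{wi}^2R_{wj}\Big).$$
Each summand of (4.1) depends on two pairs of the form $(z_w,y_w)$. A derivative $\partial_i$ acts on such a pair through $z_w$, with a factor $I(w=i)$, or through $y_w$, with a factor $R_{wi}$. By linearity, at most one derivative can act through $z_w$. The chain rule therefore bounds each of the three derivatives in (b) by a constant times the sum, over partitions of its indices, of the products of the corresponding $N$'s.

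Directly from the definitions,
$$\sum_iN_i\le6,\qquad\sum_jN_{ij}\le2N_i,\qquad N_{ij}\le r_n(N_i+N_j),\qquad N_{iij}\le2r_nN_{ij}.$$
Take $\mathcal I=\{i:nN_i\le M\}$ and $B_{ij}=n(N_{ij}+N_iN_j)$. All the claims follow; for the last one, the bound obtained is $n|\partial_i^2\partial_jQ|\le C(r_n+N_i)B_{ij}$. ∎

The next lemma is the commutator estimate for two nodes. It is a discrete version of the relation between a derivative and its adjoint that underlies Witten's Laplacian [23]. For a constant function, the calculation is related to the variance bound for the pseudo-likelihood score in [8].

**Lemma A.3.** *Let $(e_1,e_2)$ have a law $q\ge c_0>0$ on $\{1,\dots,J\}^2$, with marginals $q_1,q_2$. Put*
$$H(k,l)=\log\frac{q(k,l)}{q_1(k)q_2(l)},\qquad b=\max|H|.$$
*Let $E_i$ average over $e_i$ given the other coordinate. For functions $\zeta_i(e_i)$, put $\xi_i=\zeta_i-E_i\zeta_i$ and $\sigma_i(k)=q_i(k)\{\zeta_i(k)-E\zeta_i\}$. Define*
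$$\Gamma(\psi)=E\big[(\xi_1E_1\psi)(\xi_2E_2\psi)-E_1(\xi_1\psi)\,E_2(\xi_2\psi)\big].$$
*Then for every function $\psi$,*
$$\Big|\Gamma(\psi)+E[\psi^2]\sum_{kl}\sigma_1(k)\sigma_2(l)H(k,l)\Big|\le Cb^2E\psi^2+Cb\Big\{E\psi^2\sum_{i=1}^2E(\psi-E_i\psi)^2\Big\}^{1/2}.$$
*The constant depends only on $J$, $c_0$ and $\max|\zeta_i|$.*

*Proof.* If $q$ is a product law, both terms of $\Gamma(\psi)$ equal $E[\xi_1\psi]E[\xi_2\psi]$, so $\Gamma\equiv0$. The coefficients of the quadratic form $\Gamma$ are Lipschitz in $q$ on laws bounded away from zero, and $q$ is within $Cb$ of $q_1\otimes q_2$. Thus $\Gamma$ has norm at most $Cb$. Splitting $\psi$ into its mean and its centered part gives
$$\Gamma(\psi)=E[\psi^2]\,\Gamma(1)+O\big(b\{E\psi^2\operatorname{Var}\psi\}^{1/2}\big).$$
Since $q\ge c_0$, we have $\operatorname{Var}\psi\le C\sum_iE(\psi-E_i\psi)^2$.

To compute $\Gamma(1)$, we may assume $E\zeta_i=0$. Then $E_i\zeta_i=O(b)$, and
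$$\Gamma(1)=E[\xi_1\xi_2]=-E[\zeta_1\zeta_2]+E[(E_1\zeta_1)(E_2\zeta_2)]=-E[\zeta_1\zeta_2]+O(b^2).$$
Finally, $E[\zeta_1\zeta_2]=\sum\sigma_1\sigma_2e^H=\sum\sigma_1\sigma_2H+O(b^2)$, because each $\sigma_i$ sums to zero. ∎

**Proof of Theorem 4.1.** The chain is reversible with respect to $\nu(e)\propto\exp\{\beta nQ(e)\}$. Let $E_i$ be conditional expectation under $\nu$ given all labels except $e_i$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Put
$$\mathcal D_i(\psi)=\|\psi-E_i\psi\|^2,\qquad\mathcal D(\psi)=\sum_i\mathcal D_i(\psi).$$
Distributions $\psi^2\nu$ with small $\mathcal D(\psi)$ are a variant of the locally stationary distributions of [19]. The proof has four steps, of which the first two establish the following claim.

*Claim. Suppose that, along a subsequence, $\|\psi_n\|=1$, $\mathcal D(\psi_n)\to0$, and $m(e)\to m^*$ uniformly on the support of $\psi_n$. Then $m^*$ is stable.*

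Write $\psi=\psi_n$, $\mathcal D_i=\mathcal D_i(\psi)$, $\langle X\rangle=E_\nu[\psi^2X]$ and $V_i=V^{m^*}(c_i,\theta_i)$. Fix $M$ and take $\mathcal I$ from Lemma A.2. Constants in Step 2 may depend on $M$.

*Step 1: condition (S1).* Let $P_i(e)=E_iz_i$ be the conditional law of $e_i$. Taking the supremum over $X$ in Lemma A.2(a) with $r=1$ gives
$$\frac1n\sum_i\big|n\partial_iQ(e)-\nabla_{U_{c_i}}G(m(e))-\theta_i\nabla_{W_{c_i}}G(m(e))\big|\to0,$$
uniformly in $e$. For $i\in\mathcal I$, the differences of $nQ(e^{i\to k})$ over $k$ agree with the differences of the coordinates of $n\partial_iQ(e)$ up to $O(B_{ii})=o(1)$. Consequently,
$$\frac1n\sum_{i\in\mathcal I}|P_i(e)-V_i|\to0\quad\text{uniformly on the support of }\psi.\tag{A.2}$$
Since $E_i(z_i-P_i)=0$,
$$|\langle z_i-P_i\rangle|=\big|E_\nu[\{\psi^2-(E_i\psi)^2\}(z_i-P_i)]\big|\le4\mathcal D_i^{1/2}.$$
As $M$ is arbitrary, $n^{-1}\sum_i|\langle z_i\rangle-V_i|\to0$. Uniform integrability then gives $\langle m(e)\rangle\to m[V^{m^*}]$. Also $\langle m(e)\rangle\to m^*$, which proves (S1).

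*Step 2: condition (S2).* Take $\delta$ as in (S2), and put $\delta_i=\delta(c_i,\theta_i)$. The functions $\zeta_i(k)=\delta_{ik}/V_{ik}$ are uniformly bounded. Let $\xi_i=\zeta_i(e_i)-E_i\zeta_i$. With all sums over $\mathcal I$,
$$0\le\Big\|\sum_i\xi_iE_i\psi\Big\|^2=\Big\|\sum_iE_i(\xi_i\psi)\Big\|^2+\sum_{ij}\Gamma_{ij},\tag{A.3}$$
where
$$\Gamma_{ij}=E_\nu\big[(\xi_iE_i\psi)(\xi_jE_j\psi)-E_i(\xi_i\psi)E_j(\xi_j\psi)\big].$$
Since $E_i\xi_i=0$, we have $\|E_i(\xi_i\psi)\|\le C\mathcal D_i^{1/2}$. The first term on the right of (A.3) is therefore at most $Cn\mathcal D(\psi)=o(n)$.

For the diagonal terms, Jensen's inequality gives
$$\Gamma_{ii}\le E_\nu[(E_i\xi_i^2)(E_i\psi)^2]\le\Big\langle\sum_kP_{ik}\zeta_i(k)^2\Big\rangle.$$
By (A.2),
$$\frac1n\sum_i\Gamma_{ii}\le E\sum_k\frac{\delta_k^2}{V_k^{m^*}}+o(1).\tag{A.4}$$

For $i\ne j$, condition on all other labels and apply Lemma A.3. By Lemma A.2(b), the conditional law $q$ is bounded below by a constant, and the mixed differences of $\log q$ are $O(B_{ij})$. The identity
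$$\frac{q(k,l)}{q_1(k)q_2(l)}=\frac{\sum_{k'l'}q(k,l)q(k',l')}{\sum_{k'l'}q(k,l')q(k',l)}$$
then gives $b\le CB_{ij}$. Whatever the values of $e_i$ and $e_j$, the marginal $q_1$ is within $Cb$ of $P_i(e)$. Since $\sum_kV_{ik}\zeta_i(k)=0$, it follows that
$$|\sigma_1-\delta_i|\le C\{|P_i(e)-V_i|+B_{ij}\},$$
and the same holds for $j$.

Next, $\delta_i$ and $\delta_j$ sum to zero, so $\sum_{kl}\delta_{ik}\delta_{jl}H(k,l)$ is a combination of mixed differences of $\beta nQ$. Write these as double integrals of $\partial_i\partial_jQ$ and use the bound on third derivatives. This gives
$$\sum_{kl}\delta_{ik}\delta_{jl}H(k,l)=\beta n\,\partial_i\partial_jQ(e)(\delta_i,\delta_j)+o(1)B_{ij}.$$
Averaging over the other labels and using the Cauchy–Schwarz inequality, we obtain
$$\big|\Gamma_{ij}+\beta n\langle\partial_i\partial_jQ(\delta_i,\delta_j)\rangle\big|\le CB_{ij}\big\{o(1)+\langle|P_i-V_i|+|P_j-V_j|\rangle+\mathcal D_i^{1/2}+\mathcal D_j^{1/2}\big\}.$$
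The row sums of $B$ are bounded on $\mathcal I$. By (A.2), the right side therefore sums to $o(n)$. Adding the terms $n\partial_i^2Q(\delta_i,\delta_i)$ also costs $o(n)$. Let $X$ have rows $\delta_iI(i\in\mathcal I)$. Lemma A.2(a) with $r=2$ now gives
$$\frac1n\sum_{i\ne j}\Gamma_{ij}=-\beta D^2G(m^*)(m(X),m(X))+o(1).\tag{A.5}$$
Because $\delta$ has compact support, $\limsup_n|m(X)-m[\delta]|$ tends to zero as $M\to\infty$. Combining (A.3)–(A.5), and letting first $n$ and then $M$ tend to infinity, proves (S2) and the claim.

*Step 3: there is $c_1>0$ such that, for large $n$,*
$$\mathcal D(\psi)\ge c_1\|\psi\|^2\quad\text{whenever }\psi\text{ vanishes on }\{e:m(e)\in\mathcal O\}.\tag{A.6}$$
Suppose not. Then, along a subsequence, there are such functions with $\|\psi\|=1$ and $\mathcal D(\psi)\to0$. We use the IMS localization formula; see [22]. Choose functions $w_s$ of $m$, with supports of diameter at most $\eta_n$, such that
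$$\sum_sw_s^2=1,\qquad\sum_s\{w_s(m)-w_s(m')\}^2\le C|m-m'|^2/\eta_n^2.$$
With primes denoting evaluation at a second labeling,
$$\sum_s(w_s\psi-w_s'\psi')^2=(\psi-\psi')^2+\psi\psi'\sum_s(w_s-w_s')^2.$$
Now $\mathcal D_i$ is half the mean squared change caused by resampling $e_i$, and this resampling changes $m$ by at most $C(1+\theta_i)/n$. Hence
$$\sum_s\mathcal D(w_s\psi)\le\mathcal D(\psi)+\frac C{\eta_n^2n^2}\sum_i(1+\theta_i)^2.$$
The right side tends to zero if $\eta_n\to0$ slowly enough. Since $\sum_s\|w_s\psi\|^2=1$, some nonzero $w_s\psi$ satisfies $\mathcal D(w_s\psi)=o(\|w_s\psi\|^2)$. The values of $m(e)$ are bounded. Along a further subsequence, they therefore converge uniformly on the support of this function to a point $m^*\notin\mathcal O$. The claim shows that $m^*$ is stable, a contradiction.

*Step 4: hitting times.* The transition operator $n^{-1}\sum_iE_i$ is positive semidefinite. By (A.6), the operator of the chain killed on entering $\mathcal O$ has norm at most $1-c_1/n$. Since $Q$ is bounded, $\nu(e)\ge e^{-Cn}$ for all $e$. The probability of avoiding $\mathcal O$ for $t$ steps from $e$ is thus at most
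$$\nu(e)^{-1/2}(1-c_1/n)^t\le\exp(Cn-c_1t/n).$$
This proves (a).

For (b), take $\mathcal O=\{G>G_\beta-1/(2\beta)\}$. By stationarity, for every set $S$ of labelings and every $t$,
$$\mathbb P_e(e^{(t)}\in S)\le\nu(S)/\nu(e).\tag{A.7}$$
For $S=\{Q\le Q(e)-(1+\log J)/\beta\}$, the right side is at most $e^{-n}$. Apply this from the time of entry into $\mathcal O$, and use Lemma A.2(a) with $r=0$. ∎

We turn to the separation criterion. Put
$$\Lambda_{ab}=\sum_{k\ne l}U_{ak}U_{bl},\qquad\varphi_{ab}=\varphi(|Y_a-Y_b|^2/h^2),$$
and define $\varphi'_{ab}$ in the same way from the derivative $\varphi'$. Then $G=\sum_{ab}\Lambda_{ab}(\varphi_{ab}-1/4)$. When $U\ge0$ and $\sum_kU_{ak}=\pi_a$, we have
$$G^*-G(m)=\Delta(U)+\sum_{a\ne b}\Lambda_{ab}(1-\varphi_{ab}),\tag{A.8}$$
where
$$G^*=\frac34\sum_{a\ne b}\pi_a\pi_b,\qquad\Delta(U)=\frac34\sum_{a\ne b}U_a\cdot U_b+\frac14\sum_a\Lambda_{aa}.$$
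Write $\operatorname{err}(U)=1-\max\sum_aU_{ak_a}$, where the maximum is over distinct labels $k_1,\dots,k_K$.

**Lemma A.4.** *For such $U$, with $\min_a\pi_a\ge\kappa$, we have $\Delta(U)\le\frac32\operatorname{err}(U)$. If $\Delta(U)\le\kappa^2/8$, then $\operatorname{err}(U)\le4\Delta(U)/\kappa$. If $G(m)\ge G^*-\kappa^2/8$, then the profiles $Y_a$ are distinct.*

*Proof.* A pair of correctly labeled nodes contributes nothing to $\Delta$, and any other pair has weight at most $3/4$. This gives the first claim.

Let $k_a$ maximize $U_{ak}$. Then $\Lambda_{aa}\ge\kappa(\pi_a-U_{ak_a})$, so $\sum_a(\pi_a-U_{ak_a})\le4\Delta/\kappa$. If $\Delta\le\kappa^2/8$, this gives $U_{ak_a}\ge\kappa/2$. The $k_a$ are then distinct, since $k_a=k_b$ would force $\Delta\ge3\kappa^2/8$. This proves the second claim, and it shows that $\Lambda_{ab}\ge\kappa^2/4$ for $a\ne b$.

Under the last hypothesis, (A.8) gives $\Delta\le\kappa^2/8$. If $Y_a=Y_b$ for some $a\ne b$, the right side of (A.8) would be at least $\kappa^2/2$, a contradiction. ∎

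The next lemma shows that there are no false stable points. Perturbing in an unused dimension, as in its second step, is a device from low rank semidefinite programming [7].

**Lemma A.5.** *Under the assumptions of Theorem 3.1, put $\varepsilon=4/(\beta\kappa)$. For all sufficiently small $h$, every stable point satisfies $G(m)>G^*-2J\varepsilon$.*

*Proof.* Note that $K\le1/\kappa$, $J>K^2$ and $\varepsilon\le\kappa^2/(50J)$. Constants in this proof do not depend on $h$ or on the stable point. Differentiating $G$ gives $V^m_k(a,\theta)\propto\exp\{\beta(t_{ak}+\theta\gamma_{ak})\}$, where
$$t_a=-2\sum_b\Big(\varphi_{ab}-\frac14\Big)U_b,\qquad\gamma_q=\frac2{h^2}\sum_{ab}\Lambda_{ab}\varphi'_{ab}(p_{aq}-p_{bq})(Y_a-Y_b).$$

*Step 1: the vectors $\gamma_q$ are bounded.* By (S1), each $Y_a$ is a probability vector, so the coordinates of $\gamma_q$ sum to zero. Since $s\varphi'(s)\le4$,
$$\sum_qW_q\cdot\gamma_q=\frac2{h^2}\sum_{ab}\Lambda_{ab}\varphi'_{ab}|Y_a-Y_b|^2\le8.$$
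A probability vector with $V_k\propto e^{u_k}$ satisfies $V\cdot u\ge\max_ku_k-\log J$. As $|t_{qk}|\le2$, this gives
$$\theta\,V^m(q,\theta)\cdot\gamma_q\ge\theta\max_k\gamma_{qk}-4-\beta^{-1}\log J.$$
Taking expectations and using (S1), we find
$$\sum_q\tilde\pi_q\max_k\gamma_{qk}\le12+\beta^{-1}\log J.$$
Each $\gamma_q$ sums to zero, so each maximum is nonnegative and $|\gamma_q|\le C$. Thus $V^m_k(a,\theta)\ge e^{-C(1+\theta)}$. By (S1), all $U_{ak}$ and all $\Lambda_{ab}$ are bounded below by a positive constant.

*Step 2: as $h\to0$, $\gamma_q\to0$ and $\varphi_{ab}\to1$ for $a\ne b$.* Fix a continuous, compactly supported $\chi:[0,\infty)\to[0,1]$ such that $\mu_q=E[\chi(\theta)I(c=q)]>\kappa/2$ for all $q$. Put $\tilde\mu_q=E[\theta\chi(\theta)I(c=q)]>0$.

Let $u\in\mathbb R^J$ be a unit vector orthogonal to the vector of ones and to all the differences $Y_a-Y_b$. These are at most $K$ linear constraints, so such a vector exists. Take $\delta=u\chi(\theta)I(c=q)$. Along $m+tm[\delta]$, the squared distance $|Y_a-Y_b|^2$ increases by exactly $t^2\tilde\mu_q^2(p_{aq}-p_{bq})^2$. Also, $\Lambda_{ab}$ is affine in $t$ unless $a=b=q$. Hence
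$$D^2G(m)(m[\delta],m[\delta])=\frac{\mu_q^2}2+\frac{2\tilde\mu_q^2}{h^2}\sum_{ab}\Lambda_{ab}\varphi'_{ab}(p_{aq}-p_{bq})^2.\tag{A.9}$$
By (S2) and Step 1, this is at most $C$. All its terms are nonnegative. For $a\ne b$, identifiability provides $q$ with $p_{aq}\ne p_{bq}$, and so $\varphi'_{ab}\le Ch^2$. Since $\varphi'(s)=4(1-s)_+^3$, it follows that $\varphi_{ab}\to1$. Also, $\varphi'_{ab}=0$ unless $|Y_a-Y_b|\le h$, which gives $|\gamma_q|\le Ch$.

*Step 3: some label is nearly vacant.* Suppose the lemma is false. Take stable points $m_h$ that violate it, with $h\to0$ and $m_h\to m$. By Step 2, $V^{m_h}(a,\theta)$ converges, locally uniformly in $\theta$, to a probability vector $V_a$. By (S1) and dominated convergence, the limit satisfies
$$U_a=\pi_aV_a,\qquad W_a=\tilde\pi_aV_a,\qquad V_{ak}\propto\exp\Big\{\frac\beta2\Big(U_{ak}-3\sum_{b\ne a}U_{bk}\Big)\Big\}.\tag{A.10}$$
Call a label $k$ *heavy* for $a$ if $V_{ak}>\varepsilon$.

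Suppose community $q$ has $K+1$ heavy labels. For each $h$, the vector $u$ of Step 2 can then be chosen with support in these labels. For small $h$, (S2) and (A.9) give
$$\beta\mu_q^2/2\le\mu_q/\varepsilon.\tag{A.11}$$
This says $\mu_q\le\kappa/2$, which is false. Each community therefore has at most $K$ heavy labels. Since $J>K^2$, some label $k_0$ is heavy for none.

*Step 4: each community has exactly one heavy label.* If $k$ is heavy for $a$, then $V_{ak}>V_{ak_0}$, and (A.10) gives
$$3\sum_{b\ne a}U_{bk}<U_{ak}+3\varepsilon.$$
If $k$ is heavy for two communities $a$ and $b$, adding the two inequalities gives $U_{ak}+U_{bk}<3\varepsilon$.

Let $k_a$ maximize $V_{ak}$. Then $U_{ak_a}\ge\kappa/J>3\varepsilon$, so $k_a$ is heavy for $a$ and for no other community. The $K\times K$ matrix $(V_{bk_a})$ thus has diagonal entries at least $1/J$ and other entries at most $\varepsilon$. It is strictly diagonally dominant, so $V_1,\dots,V_K$ are linearly independent. By identifiability,
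$$Y_a-Y_b=\sum_q(p_{aq}-p_{bq})\tilde\pi_qV_q\ne0\qquad(a\ne b).$$
For small $h$, it follows that $\varphi_{ab}\equiv1$ in a neighborhood of $m_h$ for all $a\ne b$. Formula (A.9) then holds, with its second term zero, for every unit vector $u$ whose coordinates sum to zero. Two heavy labels for one community would again give (A.11).

Hence $k_a$ is the only heavy label of $a$, and $\operatorname{err}(U)\le J\varepsilon$. By (A.8) and Lemma A.4,
$$G(m_h)\to G^*-\Delta(U)\ge G^*-\tfrac32J\varepsilon.$$
This contradicts the choice of $m_h$. ∎

**Proof of Theorem 3.1.** Take $h_0$ from Lemma A.5. For (a) and (b), it suffices to consider a regular sequence; this also covers perturbations.

(a) We have $(2+\log J)/\beta\le J\varepsilon$. By Theorem 4.1(b) and Lemma A.5, with probability tending to one,
$$G(m(e^{(t_n)}))\ge G^*-3J\varepsilon.$$
Here $3J\varepsilon<\kappa^2/8$. Consider any sequence of labelings that satisfy this inequality. By (A.8) and Lemma A.4, every limit point of their summaries has distinct profiles and satisfies
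$$\operatorname{err}(U)\le\frac{12J\varepsilon}\kappa=\frac{48J}{\beta\kappa^2}<\frac\kappa4.\tag{A.12}$$
This proves (a).

(b) Consider labelings whose summaries converge to a point $m$ with distinct profiles and $\operatorname{err}(U)<\kappa/4$. For large $n$, exactly $K$ groups have at least $\kappa n/2$ nodes. Each of them draws at least three quarters of its nodes from its own community. By (A.1), their median profiles converge to $Y_1(m),\dots,Y_K(m)$, and all but $o(n)$ nodes are nearest to the correct median. One round of refinement therefore gives $K$ groups and error $o(1)$. By (A.12), this applies to the first round.

At the true labeling, the population profiles have coordinates $p_{ab}\tilde\pi_b$, and so they are distinct. By uniform integrability, they remain separated at all labelings with error at most some $\eta_0\in(0,\kappa/4)$. The preceding argument, applied along subsequences, gives $\eta_n\to0$ such that one round maps every labeling with error at most $\eta_0$ to one with $K$ groups and error at most $\eta_n$. This covers all later rounds.

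(c) By Chernoff's bound, with probability tending to one, all degrees are at least a constant times $\lambda_n$, and all profiles computed from the true labeling are within $o(1)$ of their population values. By the proof of (b), the medians in all rounds after the first are within $o(1)$ of the same values.

Let $S$ and $S'$ be the sets of misclassified nodes before and after such a round. Both have size $o(n)$. The errors in $S$ change the profile of $i$ by at most $2\sum_{j\in S}A_{ij}/d_i$. There is therefore $c_2>0$ such that every node of $S'$ has at least $c_2\lambda_n$ neighbors in $S$.

If $|S'|>|S|/2$, then $S\cup S'$ has size $s<3|S'|$ and spans at least $c_2\lambda_ns/6$ edges. A fixed set of size $s$ spans at most $C\lambda_ns^2/n$ edges in expectation. For a small enough constant $\eta$, the probability that some set of size $s\le\eta n$ spans $c_2\lambda_ns/6$ edges is at most
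$$\sum_{1\le s\le\eta n}\Big\{\frac{en}s\Big(\frac{Cs}n\Big)^{c_2\lambda_n/6}\Big\}^s\to0.$$
Outside this event, each round after the first at least halves the number of errors. None remain at the end. ∎

**Proof of Corollary 3.1.** Since $\theta$ is bounded, $E[A\mid c,\theta]=\bar A$ for large $n$. The vector $\bar y_i=(\bar AZ)_i/\sum_j\bar A_{ij}$ depends on $i$ only through $c_i$, and its denominator is at least a constant times $\lambda_n$. By Lemma A.1, with probability tending to one, every labeling with at most $1+\log^2\bar d$ labels satisfies
$$\frac1n\sum_i|y_i-\bar y_i|\le C\lambda_n^{-1/2}\log^2\lambda_n.$$
We have $\varphi(s)\le2s^{1/2}$. At bandwidth $\bar d^{-1/4}$, the terms $\varphi$ for pairs in the same community therefore contribute $o(1)$ to (2.1). Every candidate thus satisfies
$$Q_{\rm SEP}(e)\le G^*-\Delta(U(e))+o(1).$$
For large $n$, the list contains a fixed pair $(j,j')$ to which Theorem 3.1 applies. That candidate has error $o_P(1)$, so by (A.1) its score is $G^*-o_P(1)$. The chosen labeling consequently has $\Delta=o_P(1)$. The bound of Lemma A.4 does not depend on the number of labels. Applying it with the empirical community proportions completes the proof. ∎

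For the last two proofs, put $\bar V_a=W_a/\tilde\pi_a$. When these are probability vectors, the population version of the matrix $(O_{kl}/L-O_kO_l/L^2)$ is
$$\sum_{ab}\mathcal E_{ab}\bar V_a\bar V_b^T.\tag{A.13}$$
The population modularity is its trace. One step of the chain changes $\bar V$ by $o(1)$.

**Proof of Theorem 3.2.** (a) Here $G=2\mathcal E_{11}w^2$, where $w=\bar V_{11}-\bar V_{21}$. Under $V^m$, the log odds of label 1 are $4\beta\mathcal E_{11}\theta w/\tilde\pi_1$ in community 1 and $-4\beta\mathcal E_{11}\theta w/\tilde\pi_2$ in community 2.

Take any sequence of stable points with $\beta\to\infty$. Suppose $\beta w$ is bounded along a subsequence, and let $\delta=(1,-1)\chi(\theta)I(c=1)$, with a cutoff $\chi$ as in Lemma A.5. The right side of (S2) then stays bounded while the left side diverges. Hence $\beta|w|\to\infty$, and (S1) gives $|w|\to1$. Thus $G_\beta\to2\mathcal E_{11}$.

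By Theorem 4.1(b), for any $\eta'>0$ and large $\beta$, the labeling $e^{(t_n)}$ has $|w|\ge1-\eta'$ with probability tending to one. The sum of $\theta_i$ over its misclassified nodes is then at most $(\eta'+o(1))n$. For each $x>0$, its error is therefore at most $\Pi(\theta\le x)+\eta'/x+o(1)$. Choose first $x$ and then $\eta'$ small.

(b) Let $e^*$ merge communities 1 and 2, and let $\bar V^*$ be its limiting summary. The derivative of $G$ in $\bar V_{ak}$ is $2\sum_b\mathcal E_{ab}\bar V_{bk}$. At $\bar V^*$, it is nonpositive for every label other than that of $a$, and positive for the label of $a$. For $a\le2$, positivity follows from $\mathcal E_{a1}+\mathcal E_{a2}=-\sum_{b\ge3}\mathcal E_{ab}>0$. Hence $\bar V^*$ is a strict local maximum over the product of simplices.

For small $r$, there is therefore $c_3>0$ such that $Q\le Q(e^*)-c_3$ on the shell $S=\{e:r\le|\bar V-\bar V^*|\le2r\}$ for large $n$. By (A.7), the chain is in $S$ at any given time with probability at most $J^ne^{-\beta c_3n}$. For large $\beta$ this is below $e^{-2n}$. The chain cannot jump over the shell, so with probability tending to one it stays within $r$ of $\bar V^*$ for $e^n$ steps. There, by uniform integrability, a positive fraction of each of communities 1 and 2 carries the same label. ∎

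**Proof of Theorem 3.3.** Let $\bar V^\circ$ have all entries $1/J$. The criterion $Q_{\rm DCBM}$ is the mutual information of the probability matrix $O/L$. It is nonnegative, continuous, and bounded by the corresponding chi-squared divergence. Since the rows of $\mathcal E$ sum to zero, the matrix (A.13) is $O(|\bar V-\bar V^\circ|^2)$. For small $r$, Lemma A.2(a) applied to the entries of $O/L$ therefore gives
$$Q_{\rm DCBM}\le Cr^4+o(1)\quad\text{on }S=\{e:r\le|\bar V-\bar V^\circ|\le2r\}.$$
Because $Q_{\rm DCBM}\ge0$, the uniform initial law is dominated by the invariant measure $J^{-n}\exp\{\beta nQ_{\rm DCBM}\}$. This domination persists at all times. By Hoeffding's inequality, there is $c_4>0$ such that, for every $t$,
$$\mathbb P(e^{(t)}\in S)\le\exp\{n(C\beta r^4-c_4r^2+o(1))\}.$$
For small $r$ this is exponentially small. A union bound shows that the chain stays within $r$ of $\bar V^\circ$ for exponentially many steps. The error is bounded away from zero there. ∎
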